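\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\Ai}{\operatorname{Ai}}

\title{The Price of Revenue Milestones in Dynamic Pricing\\ with Random and Unknown Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of a fixed stock over $n$ periods of random demand, subject to an arbitrary schedule of revenue milestones with a linear fine for shortfalls. We assume a smooth regular purchase propensity, a known price range that lies above the revenue-maximizing price and contains the deterministic plan in its interior, a sufficiently large fine, and milestones that end a fixed fraction of the horizon before its close. For every such schedule we determine, up to a constant factor, the least possible loss against the deterministic plan. It is an explicit functional of the plan, of order between $\log n$ and $n^{1/3}$, and it is attained by a policy that does not know the purchase propensity. For smooth, strictly concave schedules that bind on an initial interval we find the exact asymptotic loss, in terms of the first zero of the Airy function. This too is attained without knowing the propensity. For a seller who knows demand, the order of the loss extends to discounting and to several typologies.
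\end{abstract}

\section{Introduction}

A developer who builds with borrowed money has to collect agreed amounts of revenue by agreed dates. If demand were deterministic, he could meet each binding milestone exactly. With random demand he needs a cushion, and a cushion is costly, because it is built by selling early at low prices. It is natural to ask how large this cost must be, how it depends on the schedule, and how much of it comes from not knowing the demand curve.

Milestones were introduced into dynamic pricing by Besbes and Maglaras \cite{BM}. They showed that the optimal deterministic policy tracks the most stringent future milestone, and that a discrete-review version of this rule is near optimal in large systems, even without advance information on demand. Razumovskiy, Gerasimova and Karenin \cite{RGK} extended the deterministic solution to variable total demand and, for linear propensity, to the time value of money and the appreciation of the objects. They list unknown propensity, soft constraints and multiple typologies among the remaining steps toward applications. We know of no matching upper and lower bounds on the loss in the random problem with revenue milestones.

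Without milestones much more is known. A fixed price loses $O(\sqrt n)$ against the deterministic bound \cite{GvR}. When stock is scarce, re-solving loses $O(\log n)$ \cite{Jasin}, and this order is optimal \cite{WW}. With unknown demand the general guarantees are of order $\sqrt n$ or larger \cite{BZ,WDY,AJS}. These cover situations in which the seller must locate a maximum of the revenue curve. In our price range he has to locate roots, which is known to be cheaper \cite{LR}.

Several ingredients of this paper have precedents. A cube-root loss was found for pricing in stationary queues by Kim and Randhawa \cite{KR}. The logarithmic derivative of the Airy function is the drift of a Brownian motion conditioned to stay above a curved barrier \cite{FS}. Our functional is modeled on the auxiliary scale used for Schr\"odinger operators \cite{Shen}, and its values resemble the adaptive risk bounds of isotonic regression \cite{CGS}. Our first policy is a proportional-integral controller with a barrier; for controllers of this type in budget pacing see \cite{BLMS}.

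Section~\ref{sec:model} sets up the model. Section~\ref{sec:random} states the main theorem and proves its lower bound, and Section~\ref{sec:unknown} constructs the policy. Section~\ref{sec:airy} finds the exact constant for smooth schedules. Section~\ref{sec:tvm} adds the time value of money and multiple typologies.

\subsection{Main results and contributions}

The first two results concern one typology without discounting, under Assumptions 1--3 below. In particular, the seller knows a price range on which the revenue rate is decreasing. There are no intermediate sales milestones anywhere in this paper.

Our main result solves the problem up to constants for each schedule separately. Let $\ell_t$ be the smallest radius $l$ such that, between periods $t-l$ and $t+l$, the planned revenue rate changes by at least $l^{-1/2}$ or the horizon ends. Theorem~\ref{thm:main} shows that the optimal loss has order
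\[
D=\sum_{t=1}^n 1/\ell_t .
\]
The lower bound holds for a seller who knows the propensity, and the upper bound is attained by one who does not. The constants do not depend on the number, dates or sizes of the milestones. With $k$ milestones the worst loss has order $\min\{k,n^{1/3}\}\log(2+n/k^3)$.

Secondly, for a smooth, strictly concave schedule that binds on an initial interval, and a three times continuously differentiable propensity, Theorem~\ref{thm:airy} gives the optimal loss as $(\mathcal A+o(1))n^{1/3}$ with an explicit $\mathcal A$. A policy that does not know the propensity attains the same $\mathcal A$.

Finally, Theorem~\ref{thm:multi} treats a seller who knows demand and has several scarce typologies, with strongly concave, time-dependent revenue functions and an interior plan. The formula for the order of the loss remains valid, with the shadow price of cash in place of the revenue rate.

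\section{Basic model}\label{sec:model}

We divide the horizon into $n\ge2$ periods carrying equal shares of the total demand $\int\Lambda(t)\,dt$. A variable $\Lambda$, known up to a constant factor, thus affects only the calendar dates of the periods. In period $t$ the seller posts a price $p_t\in[p_-,p_+]$, where $0<p_-<p_+$. While the stock of $S$ objects lasts, one object is sold ($y_t=1$) with conditional probability $v(p_t)$; otherwise $y_t=0$. Put
\[
S_t=\sum_{u\le t}y_u,\qquad R_t=\sum_{u\le t}p_uy_u,\qquad g(p)=pv(p).
\]
We write $\E_t$ for expectation given the history up to and including the choice of $p_t$.

The milestones are numbers $b_1,\dots,b_m\ge0$, with $b_t=0$ if nothing is due at $t$. The deterministic problem is
\begin{equation}\label{eq:det}
F=\max\Big\{\sum_{t\le n}g(p_t):\ \sum_{u\le t}g(p_u)\ge b_t\ \ (t\le m),\ \ \sum_{t\le n}v(p_t)\le S\Big\}.
\end{equation}
With random demand no policy can guarantee $R_t\ge b_t$. We let the seller cover shortfalls from outside funds at a cost $K$ per unit. The total amount needed is $H=\max_{t\le m}(b_t-R_t)^+$, and the \emph{loss} of a policy is
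\[
\Loss=F-\E[R_n-KH].
\]
We fix $\delta\in(0,1/2)$ and assume the following.
\begin{itemize}
\item[1.] On $[p_-,p_+]$ we have $v\in C^2$, $\delta\le v\le1-\delta$, $|v'|,|v''|\le1/\delta$ and $g'\le-\delta$. The marginal revenue $p+v(p)/v'(p)$ has derivative at least $\delta$.
\item[2.] We have $m\le(1-\delta)n$, and \eqref{eq:det} has an optimal solution $p^\circ_t\in[p_-+\delta,p_+-\delta]$, called the \emph{plan}.
\item[3.] $K\ge\mu_1$, where $\mu_1$ is the ratio of the marginal revenues at $p_n^\circ$ and $p_1^\circ$.
\end{itemize}
The last condition makes it unprofitable to miss milestones deliberately. Positive constants $c,C$ depend only on $\delta,p_\pm,K$ unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$.

``With high probability'' means with probability at least $1-Cn^{-2}$. All terms of the loss are $O(n)$, so exceptional events contribute $O(1)$. For bounded martingale differences $\xi_u$, predictable weights $z_u$ and fixed $\varepsilon>0$, Hoeffding's lemma and a union bound give, with high probability,
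\begin{equation}\label{eq:mart}
\Big|\sum_{u=s}^tz_u\xi_u\Big|\le\varepsilon\sum_{u=s}^tz_u^2+\frac{C\log n}{\varepsilon}\qquad\text{for all }s\le t\le n.
\end{equation}
For bounded weights we also use Azuma's bound $C\sqrt{(t-s+1)\log n}$ on all intervals.

\subsection{The deterministic plan}

Let $\chi=v\circ g^{-1}$ be the sales rate needed to earn a given revenue rate. By Assumption~1, $-v'\asymp1$, $\chi'\asymp1$ and $\chi''\asymp1$; the function $1/\chi'$ is the marginal revenue. Put $\gamma_t=g(p_t^\circ)$ and $R_t^\circ=\sum_{u\le t}\gamma_u$. Let $\bar b$ be the least concave nondecreasing majorant of $(0,b_1,\dots,b_m)$. Put $\rho_t=\bar b_t-\bar b_{t-1}$ for $t\le m$, and $\rho_t=0$ for $t>m$. The sequence $\rho$ does not depend on $v$. The next lemma is a form of the most stringent constraint rule of \cite{BM,RGK}.

\begin{lemma}\label{lem:plan}
The plan sells exactly $S$, and $\gamma_t=\max\{\rho_t,\gamma_n\}$. If $\gamma_t>\gamma_{t+1}$, then $t\le m$ and $R^\circ_t=b_t$. If $\tau$ is the last such $t$ (or $0$ if there is none), then $\gamma_t=\rho_t$ for $t\le\tau$.
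\end{lemma}
\begin{proof}
If stock were left, lowering a price would raise revenue. Suppose that $\gamma_t<\gamma_{t+1}$, or that $\gamma_t>\gamma_{t+1}$ with no tight milestone at $t$. Moving the two rates slightly toward each other preserves the revenue constraints and the objective. It also frees stock, since $\chi$ is strictly convex, which is a contradiction. So $R^\circ$ is concave and touches $b$ at its kinks. Hence $R^\circ\ge\bar b$, with equality on $[0,\tau]$, and $\rho_{\tau+1}\le\gamma_n$.
\end{proof}

The shadow prices of stock and of cash are $q=1/\chi'(\gamma_n)$ and $\mu_t=q\chi'(\gamma_t)$. Put
\[
\alpha_t=\mu_t-\mu_{t+1}\asymp\gamma_t-\gamma_{t+1},\qquad Y_t=R_t-R_t^\circ,
\]
so that $\sum\alpha_t=\mu_1-1$, and define
\[
\Gamma_t=q\big(\E_ty_t-\chi(\gamma_t)\big)-\mu_t\big(\E_t[p_ty_t]-\gamma_t\big).
\]
While stock remains, $\Gamma_t/q$ is the Taylor remainder of $\chi$ at $\gamma_t$, so $\Gamma_t\asymp(p_t-p_t^\circ)^2$. After a stock-out, $\Gamma_t=-qv(p_t^\circ)^2/g'(p_t^\circ)\ge c$. Summation by parts gives, for every policy,
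\begin{equation}\label{eq:id}
\Loss=\E\Big[\sum_t\Gamma_t+\sum_{t\le\tau}\alpha_tY_t+q(S-S_n)+KH\Big].
\end{equation}

For upper bounds we let sales continue virtually after the stock is exhausted. Identity \eqref{eq:id} holds for the virtual process as well. The true revenue up to any date is smaller by at most $p_+(S_n-S)^+$. Thus the true loss satisfies, in terms of virtual quantities,
\begin{equation}\label{eq:up}
\Loss\le\E\Big[\sum_t\Gamma_t+\sum_{t\le\tau}\alpha_tY_t+KH+C|S_n-S|\Big].
\end{equation}

\section{Random demand}\label{sec:random}

For a nonincreasing sequence $x=(x_1,\dots,x_n)$, let $\ell_t(x)$ be the least integer $l\ge1$ such that
\[
t-l<1,\quad\text{or}\quad t+l>n,\quad\text{or}\quad x_{t-l}-x_{t+l}\ge l^{-1/2},
\]
and let $D(x)=\sum_t1/\ell_t(x)$. We abbreviate $\ell_t=\ell_t(\gamma)$ and $D=D(\gamma)$. If a radius $l$ satisfies the condition at $t$, then $l+1$ satisfies it at $t-1$, $t$ and $t+1$. Therefore
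\[
|\ell_{t+1}-\ell_t|\le1,\qquad \ell_t\le\min\{t,n+1-t\},\qquad D\ge\log n .
\]

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, every policy, even one that knows $v$, has $\Loss\ge cD$. The policy of Section~\ref{sec:alg}, which uses only $n,S,(b_t),p_\pm$ and $\delta$, has $\Loss\le CD$, and $H\le C\log n$ with high probability.
\end{theorem}

Since $l^{-1/2}$ is the standard error of $l$ observations, $D$ roughly counts the planned prices that can be told apart statistically. Milestones with $\alpha_t=0$ do not enter $D$, however close they are to binding.

\begin{cor}\label{cor:k}
With at most $k\ge1$ milestones,
\[
D\le C\min\{k,n^{1/3}\}\log(2+n/k^3).
\]
This order is attained if $\gamma$ drops by order $1/k$ at each of order $k$ equally spaced dates covering a fixed fraction of the horizon.
\end{cor}
\begin{proof}
If $\ell_t\le l$, then $t$ is within $l$ of an end or $\gamma_{t-l}-\gamma_{t+l}\ge l^{-1/2}$. These differences sum over $t$ to at most $Cl$, and at most $2lk$ of them are nonzero. So $\#\{t:\ell_t\le l\}\le C\min\{l^{3/2},kl,n\}$, and
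\[
D\le C\sum_{l=1,2,4,\dots}\min\{l^{1/2},k,n/l\},
\]
which gives the bound. In the stated example with $k\le n^{1/3}$, each date $s$ has $\ell_t\le Ck^2+|t-s|$ and so contributes $c\log(1+n/k^3)$. For $k>n^{1/3}$ we have $\ell_t\le Cn^{2/3}$ on a fixed fraction of the horizon.
\end{proof}

The lower bound rests on the cost of steering a noisy sum to a target.

\begin{lemma}\label{lem:hit}
Let $Z_t$ be adapted, with $|Z_t|\le C$ and conditional mean $d_t$. Suppose that $d_t^2\le C\Gamma_t$ and that the conditional variance of $Z_t$ is at least $c-C\Gamma_t$. Then for $0\le r<s\le n$ and $l\ge1$,
\[
\E\sum_{r<t\le s}\Gamma_t+l^{-1/2}\,\E\Big|\sum_{t\le s}Z_t\Big|\ge c\log\Big(1+\frac{s-r}{l}\Big).
\]
\end{lemma}
\begin{proof}
Put $\xi_t=Z_t-d_t$ and $h_t=1/(s-t+l)$. Let $M_t$ be the martingale $\sum_{r<u\le t}h_u\xi_u$, stopped at the first time $T$ when its absolute value exceeds $C_0l^{-1/2}$. Then $\E M_t^2\le Ch_t\le C/l$. For large $C_0$ we get $\Pr(T\le s)\le1/2$, and always $|M_s|\le Cl^{-1/2}$. By orthogonality,
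\[
\E\Big[M_s\sum_{t\le s}Z_t\Big]=\sum_{r<t\le s}\Big(\E[M_{t-1}d_t]+h_t\E[\xi_t^2\mathbf 1_{t\le T}]\Big).
\]
The second term is at least $ch_t-C\E\Gamma_t$. The first is at least $-C\varepsilon h_t-C\varepsilon^{-1}\E\Gamma_t$ for every $\varepsilon>0$. Take $\varepsilon$ small and use $\sum h_t\ge\log(1+(s-r)/l)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\alpha_t>0$, then $Y_t\ge-H$. By Assumption~3,
\[
\sum\alpha_tY_t+KH\ge\sum\alpha_t(Y_t+H)+H\ge c\sum\alpha_t|Y_t|.
\]
Since $S_n\le S$, identity \eqref{eq:id} gives
\[
\Loss\ge c\,\E\Big[\sum\Gamma_t+\sum\alpha_t|Y_t|+|S_n-S|\Big].
\]
Lemma~\ref{lem:hit} with $Z_t=y_t-v(p_t^\circ)$, $r=0$, $s=n$ and $l=1$ yields $\Loss\ge c\log n$.

Let $\mathcal T$ be the set of $t$ whose window $[t-\ell_t,t+\ell_t]$ lies in $[1,n]$. The other periods contribute at most $C\log n$ to $D$. Each window with $t\in\mathcal T$ carries $\alpha$-mass at least $c\ell_t^{-1/2}$. Go through $\mathcal T$ in order of increasing $\ell_t$, and keep $t$ if $[t-2\ell_t,t+2\ell_t]$ is disjoint from the corresponding intervals already kept. Let $t_1<t_2<\cdots$ be the kept points, with $l_j=\ell_{t_j}$. Their gaps satisfy $G_j=t_j-t_{j-1}\ge2(l_j+l_{j-1})$.

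Let $s_j$ minimize $\E|Y_s|$ over the window of $t_j$. Then $s_j-s_{j-1}\ge G_j/2$ and $\sum\alpha_t\E|Y_t|\ge c\sum_jl_j^{-1/2}\E|Y_{s_j}|$. Applying Lemma~\ref{lem:hit} to $Z_t=p_ty_t-\gamma_t$ on each $(s_{j-1},s_j]$ and summing, we obtain
\begin{equation}\label{eq:low}
\Loss\ge c\sum_{j\ge2}\log(G_j/l_j).
\end{equation}

For each $t\in\mathcal T$ some $i$ has $l_i\le\ell_t$ and $|t-t_i|\le4\ell_t$. Hence $1/\ell_t\le5/\min_i(|t-t_i|+l_i)$. By disjointness, this minimum is attained at the nearest kept point to the left or to the right of $t$. Thus
\[
D\le C\log n+C\sum_{j\ge2}\big[\log(G_j/l_j)+\log(G_j/l_{j-1})\big].
\]
The two sums differ by a telescoping sum of size at most $\log n$. Together with \eqref{eq:low} and $\Loss\ge c\log n$, this gives $D\le C\Loss$.
\end{proof}

\section{Unknown purchase propensity}\label{sec:unknown}

\subsection{A controller with a barrier}

The following rule keeps a cushion $X_t$, with $X_1=0$ and $X_{t+1}=X_t+Z_t$, at a height of about $\sqrt{L_t}$. Its input is a sequence of \emph{scales} $\hat\ell_t\ge1$, chosen from past observations, with $\hat\ell_1=1$ and $|\hat\ell_{t+1}-\hat\ell_t|\le1$. For a large constant $\beta$, put $L_t=\beta^4+\hat\ell_t$ and
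\[
\Phi_L(x)=\beta^2\Big(\frac xL-\frac1x\Big)\quad(x>0),\qquad\Phi_L(x)=-\infty\quad(x\le0).
\]
Starting from $I_1=p_-$, the \emph{controller} sets
\[
p_t=\text{the point of }[p_-,p_+]\text{ nearest to }I_t+\Phi_{L_t}(X_t),\qquad I_{t+1}=I_t+\frac{\beta}{L_t}(p_t-I_t).
\]
So the price is a moving average of past prices plus a correction for the cushion. After the last period we extend $L_t$, and $\theta_t$ below, as constants.

\begin{lemma}\label{lem:ctrl}
Fix $\delta_0>0$. Suppose that the controller runs for at most $n$ periods, that $|Z_t|\le C$, and that
\[
\E_tZ_t=-k_t(p_t-\theta_t)+\eta_t,
\]
where $k_t\asymp1$ and $\theta_t\in[p_-+\delta_0,p_+-\delta_0]$ is predictable. Put $a_t=|p_t-\theta_t|+|I_t-\theta_t|$. For every sufficiently large $\beta$ there is $C_\beta$ such that, with high probability, for all $t$,
\begin{gather*}
\sum_{u\le t}a_u^2\le B_t:=C_\beta\Big(\log n+\sum_{u\le t}\big(L_u^{-1}+L_u^2(\theta_{u+1}-\theta_u)^2+\eta_u^2\big)\Big),\\
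-B_{t-1}\le X_t\le\sqrt{L_t}+\beta^{-2}L_ta_t+B_{t-1}.
\end{gather*}
\end{lemma}
\begin{proof}
In this proof $C$ does not depend on $\beta$. Write $w=p-\theta$ and $e=I-\theta$, and let $\psi$ be truncation to $[-\delta_0,\delta_0]$. Define
\[
\Psi(x,e,L)=\psi\big(e+\Phi_L(x)\big),\qquad U(x,e,L)=\int_{x_0}^x\Psi(x',e,L)\,dx'\ge0,
\]
where $x_0>0$ is the zero of $\Psi(\cdot,e,L)$. At the state $(X_t,e_t,L_t)$ we have $\Psi=\psi(w_t)$.

Put $r=|\Psi|+|e|$. Where the truncation is inactive, $|\Phi_L(x)|\le r$, and hence
\[
x\le\sqrt L+\beta^{-2}Lr,\qquad 1/x\le L^{-1/2}+\beta^{-2}r .
\]
Since $\Phi_L'\ge\beta^2/L$, the part of the integration range where the truncation is inactive has length at most $\beta^{-2}L|\Psi|$. These facts give, almost everywhere,
\begin{gather*}
0\le\Psi_x\le\frac{3\beta^2}{L}+\frac{2r^2}{\beta^2},\qquad|\Psi_e|\le1,\qquad|\Psi_L|\le\frac{\beta^2}{L^{3/2}}+\frac rL,\\
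|U_e|\le\frac{Lr}{\beta^2},\qquad|U_L|\le\frac{\beta^2}{L}+\frac{2r^2}{\beta^2}.
\end{gather*}

Consider one period, and put $\zeta=a_t+L_t^{-1/2}+L_t|\theta_{t+1}-\theta_t|$. The increment of $e$ is
\[
\Delta e=\beta(w-e)/L-\Delta\theta,\qquad|\Delta e|\le\beta\zeta/L .
\]
Move first $x$, then $e$, then $L$ to their new values. Initially $r\le a_t$. Also $r\le C$ and $\beta^2/L\le L^{-1/2}$ throughout. The bounds on the derivatives of $\Psi$ and Gronwall's inequality therefore keep $r\le C\zeta$ along the whole path. Consequently
\[
\Delta U\le\psi(w)Z+C\zeta^2/\beta+C\beta^2/L .
\]
Expanding the square, and using $2e(w-e)\le w^2-e^2$, we also get
\[
\Delta(Le^2/\beta)\le w^2-e^2+C\zeta^2/\beta .
\]
By hypothesis $\psi(w)\E_tZ\le-2c_1w^2+C\eta^2$ for some $c_1>0$. Put $V=U+c_1Le^2/\beta$. For large $\beta$ the part of $C\zeta^2/\beta$ that involves $a_t^2$ is absorbed, and
\[
\Delta V\le\psi(w_t)(Z_t-\E_tZ_t)-ca_t^2+C_\beta\big(L_t^{-1}+L_t^2(\Delta\theta)^2+\eta_t^2\big).
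\]
We have $V_1\le C_\beta$ and $|\psi(w_t)|\le a_t$. Summing and using \eqref{eq:mart} gives $V_{t+1}/\delta_0+\sum_{u\le t}a_u^2\le B_t$, after enlarging $C_\beta$.

If $X_t\le0$, then $U\ge\delta_0|X_t|$, which proves the lower bound on $X_t$. For the upper bound let $x'$ solve $\Phi_{L_t}(x')=a_t$, so that $x'\le\sqrt{L_t}+\beta^{-2}L_ta_t$. If $X_t>x'$, then $p_t=p_+$, and $\Psi=\delta_0$ to the right of $x'$. Hence $U\ge\delta_0(X_t-x')$.
\end{proof}

From now on $\beta$ is a fixed large constant and $\delta_0=\delta/2$.

\subsection{The algorithm}\label{sec:alg}

Let $s_t=(S-S_{t-1})/(n-t+1)$ be the sales rate that would clear the remaining stock. Note that $|s_t|\le1/\delta$ for $t\le m+1$, also for the virtual process.
\begin{enumerate}
\item For $t\le m$ run the controller with
\[
Z_t=p_ty_t-\max\{\rho_t,\,p_ts_t\}.
\]
Put $N_t=\sum_{u\le t}1/L_u$, and let $\hat t$ be the first $t\le m$ with
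\[
Q_t:=\sum_{u\le t}\big((p_us_u-\rho_u)^+\big)^2>C_*(\log n+N_t),
\]
or $m+1$ if there is none. The constant $C_*$ is fixed below. Use the scales $\hat\ell_t=\ell_t(\rho)$ for $t\le\hat t$, and $\hat\ell_t=\hat\ell_{t-1}+1$ afterwards.
\item For $t>m$ restart the controller with $Z_t=y_t-s_{m+1}$ and scales $\min\{t-m,n+1-t\}$.
\end{enumerate}
The maximum in $Z_t$ selects the more stringent requirement. The test detects that the milestones have stopped binding, at a date which depends on the unknown $v$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Step 1: the drift.} Put $t_0=1$ and $t_{j+1}=t_j+\lceil\ell_{t_j}/2\rceil$ until $n$ is reached. Let $\theta_t$ interpolate $p_t^\circ$ linearly between these knots. If $l=\ell_{t_j}\ge2$, then $t_{j+1}\le t_j+l-1\le n$, and $\gamma$ varies by less than $(l-1)^{-1/2}$ between the two knots. If $l=1$, the knots are adjacent. Hence
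\[
|\theta_t-p^\circ_t|\le C\ell_t^{-1/2},\qquad|\theta_{t+1}-\theta_t|\le C\ell_t^{-3/2}.
\]
Let $s_t^\circ$ be the average of $v(p_u^\circ)$ over $u\ge t$. In the first phase,
\[
\E_tZ_t=\min\{g(p_t)-\rho_t,\ p_t(v(p_t)-s^\circ_t)\}+O(|s_t-s_t^\circ|).
\]
At the price $p_t^\circ$ both entries of the minimum are nonnegative, and by Lemma~\ref{lem:plan} one of them vanishes. Since $-g'\asymp-v'\asymp1$, the minimum equals $-k_t(p_t-p_t^\circ)$ with $k_t\asymp1$. So Lemma~\ref{lem:ctrl} applies with $|\eta_t|\le C(\ell_t^{-1/2}+|s_t-s_t^\circ|)$. In Steps 2 and 3 we work on the event of high probability where that lemma holds in both phases and Azuma's bound holds for the sales and for $Z_t$.

\emph{Step 2: the first phase.} Call $t\le m$ \emph{regular} if $L_u\le(\beta^4+1+2/\delta)\ell_u$ for all $u\le t$. Put
\[
\Sigma_t=\sum_{u\le t}(p_u-p_u^\circ)^2,\qquad\epsilon_u=|p_u-p_u^\circ|+|s_u-s_u^\circ|.
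\]
The Cauchy--Schwarz and Azuma inequalities give $(s_{t+1}-s^\circ_{t+1})^2\le C(\Sigma_t+\log n)/n$. For regular $t$, Lemma~\ref{lem:ctrl} then yields
\[
\Sigma_t\le C(\log n+N_t)+\frac Cn\sum_{u<t}\Sigma_u .
\]
By Gronwall's inequality, for regular $t$,
\begin{equation}\label{eq:gron}
B_t+\sum_{u\le t}\epsilon_u^2+n(s_{t+1}-s^\circ_{t+1})^2\le C(\log n+N_t),
\end{equation}
where $C$ does not depend on $C_*$. Put $\Delta_u=\gamma_u-\rho_u$. This sequence is nondecreasing, vanishes for $u\le\tau$, and equals $(p_u^\circ s_u^\circ-\rho_u)^+$. By \eqref{eq:gron} we can fix $C_*$ so that, for regular $t$,
\begin{equation}\label{eq:test}
\sum_{u\le t}\big((p_us_u-\rho_u)^+-\Delta_u\big)^2\le C_*(\log n+N_t).
\end{equation}

The decrements of $\gamma$ are at most those of $\rho$, so $\ell_t(\rho)\le\ell_t$. Thus all periods of the first phase up to $\hat t$ are regular, and \eqref{eq:test} gives $\hat t>\tau$. For $\hat t<t\le m$ we have $\ell_t\ge\min\{t-\tau,n+1-t\}\ge\delta(t-\hat t)$ and $L_t\le\beta^4+\ell_t+2(t-\hat t)$. So every $t\le m$ is regular.

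We claim that $N_m\le CD$. Put $M=8C_*$. For $u<\hat t$ write $l=\ell_u(\rho)$, and distinguish three cases.
\begin{itemize}
\item If $\Delta_u^2\ge M/l$, then $1/l\le\Delta_u^2/M$.
\item If $\ell_u\le4l$, then $1/l\le4/\ell_u$.
\item Otherwise $[u-l,u+l]\subset[1,n]$. On this window $\rho$ drops by at least $l^{-1/2}$ and $\gamma$ by less than $\frac12l^{-1/2}$. So $\Delta$ rises on it by at least $\frac12l^{-1/2}$, while $\Delta_u<\sqrt{M/l}$.
\end{itemize}
Consider periods of the third kind with $l\in[\lambda,2\lambda)$. Any $j$ of them at mutual distances at least $4\lambda$ satisfy $(j-1)/(2\sqrt{2\lambda})\le\sqrt{M/\lambda}$. So there are at most $C\lambda$ such periods. Summing over dyadic $\lambda$, the third kind contributes at most $C\log n$ to $\sum1/l$.

For $t=\hat t-1$, the definition of $\hat t$ and \eqref{eq:test} give $\sum_{u\le t}\Delta_u^2\le4C_*(\log n+N_t)$. Therefore
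\[
N_t\le\tfrac12(\log n+N_t)+4D+C\log n .
\]
The remaining periods add at most $C\log n$, and the claim follows. So the left side of \eqref{eq:gron} at $t=m$ is at most $CD$. In particular $\sum_{t\le m}\Gamma_t\le CD$. Since $R_t\ge X_{t+1}+\bar b_t$, also $H\le CD$.

\emph{Step 3: the second phase.} Here Lemma~\ref{lem:ctrl} applies with $\theta_t=p_n^\circ$ and $\eta_t=s^\circ_{m+1}-s_{m+1}$, and its bound $B$ is at most $CD$. The final cushion is $S_n-S$ and the final scale is $1$. Hence $\sum_{t>m}\Gamma_t+|S_n-S|\le CD$.

\emph{Step 4: the cost of the cushion.} For $t\le\tau$ we have $Y_t=X_{t+1}+\sum_{u\le t}(p_us_u-\rho_u)^+$, so
\[
\sum_t\alpha_tY_t=\sum_t\alpha_tX_{t+1}+\sum_{u\le\tau}(\mu_u-1)(p_us_u-\rho_u)^+ .
\]
At least a fraction $\delta$ of the terms averaged in $s_u^\circ$ equal $v(p_n^\circ)$, and none exceeds $v(p_u^\circ)$. Thus $\rho_u-p_u^\circ s_u^\circ\ge c(\mu_u-1)$ for $u\le\tau$. The $u$-th term of the last sum is therefore at most $C\epsilon_u^2$, and the sum has expectation at most $CD$.

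For the first sum let $\mathcal W_t=\{u:0\le t-u\le(\ell_t-1)/4\}$. This set has $\lceil\ell_t/4\rceil$ elements, and $\ell_u\asymp\ell_t$ on it. For $u\in\mathcal W_t$, Lemma~\ref{lem:ctrl} and $|\E_jZ_j|\le C\epsilon_j$ give
\[
\E X_{t+1}\le C\Big(\sqrt{\ell_u}+\ell_u\E a_u+D+\sum_{j\in\mathcal W_t}\E\epsilon_j\Big).
\]
Averaging over $u$, we obtain
\[
\E X_{t+1}\le CD+C\sum_{u\in\mathcal W_t}\big(\ell_u^{-1/2}+\E a_u+\E\epsilon_u\big).
\]
If $u\in\mathcal W_t$, then $t-u\le(\ell_u-1)/3$, so $t+1\le u+\ell_u-1$ unless $\ell_u=1$. By the minimality of $\ell_u$, in either case $\sum_{t:\,u\in\mathcal W_t}\alpha_t\le C\ell_u^{-1/2}$. Therefore
\[
\sum_t\alpha_t\E X_{t+1}\le CD+C\sum_{u\le\tau}\big(\ell_u^{-1}+\E a_u^2+\E\epsilon_u^2\big)\le CD .
\]
Now \eqref{eq:up} gives $\Loss\le CD$.

\emph{Step 5: the shortfall.} We may assume that $n$ is large. On the event above, $|s_t-s_t^\circ|\le C\sqrt{D/n}=O(n^{-1/3})$ for $t\le m+1$, by Corollary~\ref{cor:k}. So the stock lasts beyond period $m$. Moreover, whenever $X_t\le0$ the price is $p_-$ and $\E_tZ_t\ge c$. After $j$ consecutive such periods the cushion is at least $-C+cj-C\sqrt{j\log n}\ge-C\log n$. Hence $H\le C\log n$.
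\end{proof}

\section{Smooth schedules and the exact constant}\label{sec:airy}

Let $f\in C^3[0,T]$, where $T\le1-\delta$, satisfy $f(0)=0$, $f''<0$ and $f'(T)=0$. Take
\[
b_t=nf(t/n)\quad(t\le m=\lfloor Tn\rfloor),\qquad S=\lfloor\nu n\rfloor .
\]
Suppose that $v\in C^3$, that Assumptions 1--3 hold for all large $n$, and that $f'(0)>g(v^{-1}(\nu))$. The last condition says that the constant price which clears the stock misses the early milestones. By Lemma~\ref{lem:plan} and convergence of Riemann sums, $\tau/n$ tends to the solution $x_*\in(0,T)$ of
\[
\int_0^{x_*}\chi(f'(x))\,dx+(1-x_*)\chi(f'(x_*))=\nu .
\]
Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. In this section constants may also depend on $f,v,\nu$.

\begin{theorem}\label{thm:airy}
In this setting every policy has $\Loss\ge(\mathcal A-o(1))n^{1/3}$, where
\[
\mathcal A=\frac{2^{-1/3}\,\omega}{\chi'(f'(x_*))}\int_0^{x_*}\chi''(f')\,\Big[f'\cdot\big(g^{-1}(f')-f'\big)\cdot|f''|\Big]^{2/3}dx .
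\]
There is a policy using only $n,S,f,p_\pm,\delta$ that has $\Loss=(\mathcal A+o(1))n^{1/3}$ for every such $v$.
\end{theorem}

For $t\le\tau+o(n)$ define
\begin{gather*}
P_t=g^{-1}(\rho_t),\qquad\sigma_t^2=\rho_t(P_t-\rho_t),\qquad h_t=q\chi''(\rho_t),\\
\lambda_t=\Big(\frac{n\sigma_t^4}{2|f''(t/n)|}\Big)^{1/3},\qquad e_t=\frac{h_t\sigma_t^4}{2\lambda_t^2}.
\end{gather*}
Here $\sigma_t^2$ is the variance of the revenue at the price $P_t$, and $\lambda_t\asymp n^{1/3}$ will be the width of the cushion. Each of these quantities changes by a factor $1+O(1/n)$ per period. We have $\omega\sum_{t\le\tau}e_t=(\mathcal A+o(1))n^{1/3}$. Also $\alpha_t=e_t/\lambda_t+O(n^{-2})$ for $t<\tau$, and $\alpha_\tau=O(1/n)$. Hence
\begin{equation}\label{eq:alpha}
\sum_{t\le\tau}\alpha_tY_t=\sum_{t\le\tau}e_tY_{t-1}/\lambda_t+O(1),
\end{equation}
and the same holds for any sequence that starts at $0$ and has bounded increments.

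Throughout this section $Y_t=R_t-b_t$, which agrees with the earlier definition for $t\le\tau$. Put $Z_t=Y_t-Y_{t-1}$ and $d_t=\E_tZ_t$. Then $\E_tZ_t^2=\sigma_t^2+O(|d_t|)$. For $t\le\tau$ we have $\Gamma_t\ge cd_t^2$ and $\Gamma_t=\frac12h_td_t^2+O(|d_t|^3)$.

Define $W(z)=-\Ai'(z-\omega)/\Ai(z-\omega)$ for $z>0$. The Airy equation gives
\begin{equation}\label{eq:ric}
W'=W^2+\omega-z .
\end{equation}
The standard expansions \cite[Ch.~9]{DLMF} give $W=-1/z+O(z)$ at $0$, and $W\sim\sqrt z$, $W'=O(z^{-1/2})$ at infinity. The function $W$ is increasing: $W''=-1$ at any zero of $W'$, so $W'$ would stay negative after such a zero. It follows that
\begin{equation}\label{eq:Wb}
z+W'\le C(1+W^2),\qquad zW'\le C(1+|W|).
\end{equation}

\subsection{The lower bound}

Fix a small $\varepsilon>0$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\widetilde W(z)=W(z+\varepsilon)\vartheta(z/r)$. For large fixed $r$ and all $z\ge0$, \eqref{eq:ric} gives
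\[
\widetilde W'-\widetilde W^2+z\ge\vartheta\cdot(\omega-\varepsilon)+(1-\vartheta)z-Cr^{-1/2}\ge\omega-2\varepsilon .
\]
Let $G_t(y)=h_t\sigma_t^2\int_0^{y/\lambda_t}\widetilde W$, which is defined for $y\ge-C$ when $n$ is large. With constants now depending on $\varepsilon$, we have $G_t^{(j)}=O(n^{-j/3})$ for $0\le j\le3$, and $G_{t+1}-G_t=O(1/n)$.

Consider any policy. Let $H_t=\max_{0\le u\le t}(-Y_u)$ and $\widetilde Y_t=Y_t+H_t\ge0$. By \eqref{eq:id}, Assumption~3 and \eqref{eq:alpha},
\[
\Loss\ge\E\Big[\sum_{t\le\tau}\big(\Gamma_t+e_t\widetilde Y_{t-1}/\lambda_t\big)+H_\tau\Big]-C .
\]
Taylor's formula, with derivatives taken at $\widetilde Y_{t-1}$, gives
\begin{align*}
\E_tG_{t+1}(\widetilde Y_t)-G_t(\widetilde Y_{t-1})\ge{}&G_t'd_t+\tfrac12\sigma_t^2G_t''-Cn^{-2/3}|d_t|\\
&-C/n-Cn^{-1/3}\E_t[H_t-H_{t-1}].
\end{align*}
Moreover,
\[
\Gamma_t+G_t'd_t-Cn^{-2/3}|d_t|\ge-(G_t')^2/(2h_t)-C/n .
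\]
Indeed, the left side is nonnegative when $|d_t|$ exceeds a large multiple of $n^{-1/3}$, and otherwise we complete the square. Finally, for $y\ge0$ and $z=y/\lambda_t$,
\[
\tfrac12\sigma_t^2G_t''-\frac{(G_t')^2}{2h_t}+\frac{e_ty}{\lambda_t}=e_t(\widetilde W'-\widetilde W^2+z)\ge(\omega-2\varepsilon)e_t .
\]
Sum over $t\le\tau$. The term $H_\tau$ absorbs $Cn^{-1/3}H_\tau$, and $G_t$ is bounded. We obtain $\Loss\ge(\omega-2\varepsilon)\sum_{t\le\tau}e_t-C$. Since $\varepsilon$ is arbitrary, the lower bound in Theorem~\ref{thm:airy} follows. \qed

\subsection{The asymptotically optimal policy}

Now put $\varepsilon=1/\log n$ and $N=\lceil n^{4/5}\rceil$, and let $\tO$ hide powers of $\log n$. Define
\[
J(y;\lambda)=\max\{W(y/\lambda)/\lambda,\,-\varepsilon^2\}\quad(y>0),\qquad J(y;\lambda)=-\varepsilon^2\quad(y\le0).
\]
By \eqref{eq:Wb}, a small relative change $r$ of $\lambda$ changes $J$ by $O(|r|(|J|+1/\lambda))$. The policy has three stages.
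\begin{enumerate}
\item For $t\le2N$ run the controller with $Z_t=p_ty_t-\rho_t$ and scales $\min\{t,\lceil n^{2/3}\rceil\}$.
\item Divide time into blocks of $N$ periods. In each later block let $\widehat P$ be the affine function that maps the average revenue to the average price in each of the two preceding blocks. Compute $\hat\sigma_t,\hat\lambda_t$ with $\widehat P(\rho_t)$ in place of $P_t$, and post
\[
p_t=\widehat P\big(\rho_t-(1+\varepsilon)\hat\sigma_t^2J(Y_{t-1};\hat\lambda_t)\big).
\]
If this is undefined or out of range, post $p_-$.
\item At the first $\hat t>2N$ with $\widehat P(\rho_{\hat t})s_{\hat t}\ge\rho_{\hat t}+n^{-1/4}$, restart the controller with increments $y_t-s_{\hat t}$ and scales $\min\{t-\hat t+1,n+1-t\}$, and run it to the end.
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:airy}]
We work on the event of high probability where Lemma~\ref{lem:ctrl}, Azuma's bound and \eqref{eq:mart} hold for the finitely many martingales below.

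\emph{Step 1: the start.} In the first stage Lemma~\ref{lem:ctrl} applies with $\theta_t=P_t$, $\eta_t=0$ and $B\le CNn^{-2/3}\le Cn^{2/15}$. With the Cauchy--Schwarz and Azuma inequalities, this gives
\[
\sum_{t\le2N}(p_t-P_t)^2\le Cn^{2/15},\qquad-Cn^{2/15}\le Y_t\le Cn^{7/15}\quad(t\le2N).
\]
These periods contribute $O(n^{4/15})$ to the two sums in \eqref{eq:up}.

\emph{Step 2: the estimates.} Call a period $t$ with $2N<t\le\min\{\hat t,\tau+N\}$ \emph{normal} if
\[
\sum_{u<t}(p_u-P_u)^2\le n^{3/8}\qquad\text{and}\qquad\max_{u<t}|Y_u|\le\sqrt n .
\]
Let $t$ be normal. In each of the two preceding blocks the mean of $(p_u-P_u)^2$ is $o(n^{-2/5})$, while $P_u$ increases at a rate of order $1/n$. So the two average prices $\bar p$ differ by order $n^{-1/5}$ and lie within $O(n^{-1/5})$ of $P_t$. The mean of $(p_u-\bar p)^2$ in each block is $O(n^{-2/5})$, so its average revenue is $g(\bar p)+\tO(n^{-2/5})$. Therefore
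\[
\widehat P(\rho_t)=P_t+\tO(n^{-2/5}),\qquad\widehat P'=1/g'(P_t)+\tO(n^{-1/5}).
\]
Put $J_t(y)=J(y;\lambda_t)$, $J=J_t(Y_{t-1})$ and $a=|J|+n^{-1/3}$. Then $a\le2\varepsilon^2$, and for normal $t<\hat t$,
\begin{equation}\label{eq:drift}
d_t=-(1+\varepsilon)\sigma_t^2J+O(\varepsilon^2a).
\end{equation}

\emph{Step 3: the potential.} Let
\[
G_t(y)=(1+\varepsilon)h_t\sigma_t^2\int_{y_0}^yJ_t\ \ge0,
\]
where $y_0\asymp n^{1/3}$ is the zero of $J_t$. Almost everywhere,
\[
0\le J_t'(y)\le J_t(y)^2+\omega/\lambda_t^2-y/\lambda_t^3 .
\]
This is \eqref{eq:ric} where $J_t$ is not truncated. Elsewhere $y\le C\varepsilon^{-2}$, and the right side is positive. By \eqref{eq:Wb}, $J_t'\le C(|J_t|+n^{-1/3})^2$, so $J_t$ changes by $O(a^2)$ between $Y_{t-1}$ and $Y_t$. Put $\Theta=J^2+\omega/\lambda_t^2-Y_{t-1}/\lambda_t^3$, which is $O(a^2)$. Then
\[
G_t(Y_t)-G_t(Y_{t-1})\le(1+\varepsilon)h_t\sigma_t^2\big(JZ_t+\tfrac12\Theta Z_t^2\big)+O(a^3).
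\]
In passing from $G_t(Y_t)$ to $G_{t+1}(Y_t)$, the integrand changes by $O(a/n)$ on an interval of length $O(\sqrt n)$. This costs $O(an^{-1/2})=O(\varepsilon^2a^2)$.

Replace $Z_t$ and $Z_t^2$ by their conditional means, add $\frac12h_td_t^2+e_tY_{t-1}/\lambda_t$, and use \eqref{eq:drift}. The result is
\[
\tfrac12h_t\sigma_t^4\Big[(1+\varepsilon)\frac{\omega}{\lambda_t^2}-\varepsilon(1+\varepsilon)J^2-\varepsilon\frac{Y_{t-1}}{\lambda_t^3}\Big]+O(\varepsilon^2a^2).
\]
If $Y_{t-1}<0$, then $a\ge\varepsilon^2$ and $|Y_{t-1}|/\lambda_t^3=O(n^{-1/2})=O(\varepsilon^2a^2)$. So the last term in the bracket may be dropped, and $Y_{t-1}$ may be replaced by $Y_{t-1}^+$ in the added term. The martingale terms have predictable weights of size $O(a)$, which we set to zero outside normal periods. By \eqref{eq:mart} they sum to at most $C\varepsilon^2\sum a^2+\tO(1)$ on every interval. Thus, on any interval $[t_1,t_2]$ of normal periods before $\hat t$,
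\begin{multline}\label{eq:pot}
G_{t_2+1}(Y_{t_2})-G_{t_1}(Y_{t_1-1})+\sum\Big(\tfrac12h_td_t^2+\frac{e_tY^+_{t-1}}{\lambda_t}+c\varepsilon J^2\Big)\\
\le(1+C\varepsilon)\,\omega\sum e_t+\tO(1).
\end{multline}

For $y\le y_0$ we have $G_t(y)\le C\log n+C\varepsilon^2y^-$. For $y\ge2y_0$ we have $G_t(y)\asymp(y/\lambda_t)^{3/2}$, and in between $G_t(y)\le C$. So Step~1 gives $G_{2N+1}(Y_{2N})\le Cn^{1/5}$. If $G_t(Y_{t-1})\ge n^{1/5}$, then $Y_{t-1}<0$ or $Y_{t-1}\ge cn^{2/15}\lambda_t$, and in both cases $c\varepsilon J^2\ge2\omega e_t$. One period changes $G$ by $O(1)$. Applying \eqref{eq:pot} from the last time that $G$ was below $n^{1/5}$, or from the start, we find $G\le Cn^{1/5}$ throughout. Hence
\[
-\tO(n^{1/5})\le Y_t\le Cn^{7/15}.
\]
Applied from the start, \eqref{eq:pot} also gives $\sum(p_t-P_t)^2\le C\sum d_t^2\le Cn^{1/3}$. By induction, every period in $(2N,\min\{\hat t,\tau+N\}]$ is normal.

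\emph{Step 4: the switch.} For normal $t$, Taylor's formula, Azuma's bound and summation by parts give
\[
S_{t-1}-\sum_{u<t}v(P_u)=\sum_{u<t}\chi'(\rho_u)(Y_u-Y_{u-1})+\tO(\sqrt n)=\tO(\sqrt n).
\]
For $t\le\tau$ this shows $s_t\le v(P_t)+\tO(n^{-1/2})$. For $t=\tau+j$ it shows
\[
s_t=v(p_n^\circ)+O(j^2/n^2)+\tO(n^{-1/2}),
\]
while $c(j-1)/n\le v(p_n^\circ)-v(P_t)\le Cj/n$. The test statistic is
\[
\widehat P(\rho_t)s_t-\rho_t=P_t(s_t-v(P_t))+\tO(n^{-2/5}).
\]
Therefore $\hat t-\tau\asymp n^{3/4}$, and $s_{\hat t}=v(p_n^\circ)+\tO(n^{-1/2})$.

In the last stage apply Lemma~\ref{lem:ctrl}, conditionally on the past, with $\theta=v^{-1}(s_{\hat t})$ and $\eta_t=0$. It gives $\sum(p_t-\theta)^2+|S_n-S|\le C\log n$, so $\sum_{t\ge\hat t}\Gamma_t=\tO(1)$. Also $g(\theta)\ge\rho_{\hat t}+cn^{-1/4}$. In the first $j$ periods of this stage, $Y$ therefore changes by at least $cn^{-1/4}j-C\sqrt{j\log n}\ge-\tO(n^{1/4})$. Hence $H=\tO(n^{1/4})$.

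For $\tau<t<\hat t$ we have $\Gamma_t\le Cd_t^2+Cn^{-1/2}$. By \eqref{eq:pot} these terms sum to $O(n^{1/4})$. For $2N<t\le\tau$ we have $\Gamma_t=(1+O(\varepsilon^2))\frac12h_td_t^2$. By \eqref{eq:pot} and \eqref{eq:alpha}, the sum of $\Gamma_t+\alpha_tY_t$ over these periods is at most $(\mathcal A+o(1))n^{1/3}$. All other terms of \eqref{eq:up} are $o(n^{1/3})$.
\end{proof}

\section{Time value of money and multiple typologies}\label{sec:tvm}

Now let there be $d$ typologies with stocks $S=(S^1,\dots,S^d)$, and let the seller know demand. Through his prices he chooses a vector $x_t$ of purchase probabilities from a convex set $\mathcal X\subset[0,1]^d$ that contains $0$. The coordinates of sold-out typologies must be zero. The sales vector $y_t\in\{0,1\}^d$ has conditional mean $x_t$. The discounted revenue of the period lies in $[0,1/\delta]$ and has conditional mean $r_t(x_t)$, where $r_t$ is concave. The time value of money $\varphi$ and the appreciation $\kappa$ of \cite{RGK} correspond to $r_t=\varphi(t)\kappa(t)r$. Substitution between typologies is allowed.

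The milestones apply to total discounted revenue, with $m\le(1-\delta)n$, and $F$, $H$ and $\Loss$ are defined as before. We replace Assumptions 1--3 by the following.
\begin{itemize}
\item[1$'$.] The deterministic problem has a solution $x^\circ$ with $\sum x^\circ_t=S$ and with multipliers $q\in[\delta,1/\delta]^d$ and $K\ge\mu_1\ge\dots\ge\mu_{m+1}=\dots=\mu_n=1$. They satisfy $\mu_t\nabla r_t(x_t^\circ)=q$, and $\mu_t>\mu_{t+1}$ only at tight milestones.
\item[2$'$.] The cube $\|x-x_t^\circ\|_\infty\le\delta$ lies in $\mathcal X$. On it $r_t\in C^2$, the eigenvalues of $-\nabla^2r_t$ lie in $[\delta,1/\delta]$, and the revenue has conditional variance at least $\delta$.
\end{itemize}

\begin{theorem}\label{thm:multi}
Under Assumptions 1$'$ and 2$'$, the least loss of a seller who knows demand lies between $cD(\mu)$ and $CD(\mu)$, with constants depending only on $d,\delta,K$.
\end{theorem}
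\begin{proof}
Put $\alpha_t=\mu_t-\mu_{t+1}$ and
\[
\Gamma_t=q\cdot(x_t-x_t^\circ)-\mu_t\big(r_t(x_t)-r_t(x_t^\circ)\big).
\]
Then \eqref{eq:id} holds with the term $q\cdot(S-S_n)$. We have $\Gamma_t\asymp|x_t-x_t^\circ|^2$ on the cube. By concavity, $\Gamma_t\ge c$ outside the cube of half the radius. So Lemma~\ref{lem:hit} applies to the deviations from the plan of the revenue and of the sales of typology~1. The proof of the lower bound in Section~\ref{sec:random} now goes through with $\mu$ in place of $\gamma$.

For the upper bound write $D=D(\mu)$. As in Corollary~\ref{cor:k}, $D\le Cn^{1/3}$, and we may assume that $n$ is large. We use the controller on a small fixed interval $[-\delta_0,\delta_0]$ instead of $[p_-,p_+]$, with $\theta_t=0$. We first ignore stock-outs.

For $t\le m$, subtract the output of the controller from the first coordinate of $x_t^\circ$. Let $Z_t$ be the revenue minus $r_t(x^\circ_t)$, and use the scales $\ell_t(\mu)$. Since $\partial_1r_t\asymp1$ near $x_t^\circ$, Lemma~\ref{lem:ctrl} applies with $\eta_t=0$ and $B\le CD$. Here $Y_t=X_{t+1}$. So $\sum_{t\le m}\Gamma_t+H\le CD$ with high probability, and the averaging in Step~4 of Section~\ref{sec:alg} gives $\sum\alpha_t\E Y_t\le CD$. Moreover, the vector
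\[
\bar\eta=\frac1{n-m}\sum_{t\le m}(x_t^\circ-y_t)
\]
satisfies $|\bar\eta|^2\le CD/n$ with high probability. In particular, no typology is sold out by period $m$.

For $t>m$, run one controller for each typology $j$. Subtract its output from $x^\circ_{t,j}$, and use the increments $y_{t,j}-x^\circ_{t,j}-\bar\eta_j$ and the scales $\min\{t-m,n+1-t\}$. Again $B\le CD$, so $\sum_{t>m}\Gamma_t+|S_n-S|\le CD$.

The stock of typology $j$ before period $t>m$ equals $\sum_{u\ge t}(x^\circ_{u,j}+\bar\eta_j)-X_t$. By Lemma~\ref{lem:ctrl} it is at least
\[
\tfrac\delta2(n+1-t)-\sqrt{L_t}-4\delta_0\beta^{-2}L_t-CD .
\]
For large $\beta$ this is positive whenever $n-t\ge C'D$. So closing all sales at the first stock-out forfeits at most $CD$ of revenue and affects no milestone, with high probability. Identity \eqref{eq:id} for the process without stock-outs completes the proof.
\end{proof}

\section{Further directions}

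The following questions are not settled by our results.
\begin{itemize}
\item \textit{Sales milestones together with revenue milestones.} When both kinds bind at the same date, the multipliers are not unique and two cushions must be controlled with one price. We expect a loss of order $\sqrt n$ in that case, and we have no formula for general mixed schedules.
\item \textit{Prices near the revenue maximizer.} Our constants depend on the margin in $g'\le-\delta$. As it vanishes, a discount no longer raises revenue to first order, and both the control and the learning change in nature.
\item \textit{Learning with discounting or several typologies.} Theorem~\ref{thm:multi} needs known demand. Its plan equalizes weighted marginal revenues, which cannot be found by tracking targets alone.
\item \textit{Uncertain total demand.} We take the profile of $\Lambda$ as known. Persistent random shocks to it would make the milestone dates random on our clock.
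\end{itemize}

\end{document}
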